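\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pto}{\rightarrow^{p}}
\newcommand{\dto}{\rightarrow^{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Spatial Differencing under Sample Selection:\\
A Short Proof and a Correction of the Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of consistency and asymptotic normality for the
spatially differenced two-step estimator of Klein and Tchuente (2020). Given
the selection data, the estimation error is a constant plus a weighted sum of
independent variables. One identity, one law of large numbers and one
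inequality for characteristic functions then yield the result. The original
theorem is false as printed, so we prove a corrected statement. The variance
matrix is changed, and a property of the first step that the original proof
takes for granted is listed as a hypothesis. Explicit counterexamples show that
neither change can be avoided.
\end{abstract}

\section{Introduction}

Differencing between neighbours removes the unobserved effects that they share.
\citet{KT}, henceforth KT, combine this device with the selection correction of
\citet{Heckman}. Their main result, Theorem 2, says that the resulting
estimator is consistent and asymptotically normal when the sample consists of
many independent locations of bounded size. This paper gives a simpler proof of
that result in its correct form.

The printed statement cannot be proved, for two reasons.\footnote{All our
references are to the arXiv version of KT, dated June 2020.} First, its
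variance matrix is wrong. It misstates the contribution of the first step and
omits the covariances between overlapping differences. Second, its assumptions
do not make the first-step probit consistent, and the second step can inherit
the inconsistency. KT's proof starts by taking the probit estimator to be
root-$N$ asymptotically normal around the true value. We state this as a
hypothesis and derive the true variance. The model, the estimator, the moment
conditions and the rate are those of KT.

The intuition for the proof is as follows. The differenced errors are dependent
because an individual can enter several differences, and because all
differences involve the same first-step estimate. The first dependence
disappears when the difference operator is moved from the errors to the
regressors, by writing $(\Delta W)'\Delta e=(\Delta'\Delta W)'e$. The second
disappears when we condition on the selection data. This freezes the first step
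and leaves the individual errors independent.

Our argument is related to the literature on two-step estimation. The usual
approach stacks the estimating equations of both steps (\citealp{Newey};
\citealp[Section 6]{NM}), and \citet{HL} provide the limit theory for clustered
data. One must then linearize both steps, invert a block Jacobian and compute
the covariance of the two scores. We need no stacked system, no influence
function for the first step and no cross-covariance. We also keep the estimated
regressor in the noise term, so there is no remainder to control. A single
bound replaces the entry-by-entry moment calculations in KT's appendix.

The ingredients are known. Combining a conditional normal limit with a marginal
one is standard in two-phase sampling \citep{CR}. \citet{HM} condition on the
first stage of a general two-stage estimator. Their general theorem assumes
consistency and conditional normality, both of which we prove for the present
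model. KT also appeal to a conditional independence near the end of their
proof. The corrected variance has the form found by \citet{Heckman} for
undifferenced data, and the correlation between overlapping differences is
treated for linear models by \citet{DGO} and \citet{BDS}.

Section 2 presents the model, the theorem and a variance estimator. Section 3
gives the counterexamples, and Section 4 concludes. The proofs are in the
appendix.

\section{The Sample Selection Model with Spatial Effects}

There are $J$ locations, and location $j$ has $n_j$ individuals, some pairs of
whom are neighbours. The selection and outcome equations are
\begin{equation}\label{model}
s_{ij}=\mathbf 1\{z_{ij}'\beta+\tau_{ij}+\varepsilon_{1ij}>0\},
\qquad
y_{ij}=x_{ij}'\delta+\gamma_{ij}+\varepsilon_{2ij},
\end{equation}
and $y_{ij}$ is observed when $s_{ij}=1$. Each of the unobserved terms
$\tau_{ij}$ and $\gamma_{ij}$ is the sum of a location effect and a
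sub-location effect. KT write them as $\theta_j+\theta_{j\alpha}$ and
$\gamma_j+\gamma_{j\alpha}$.

The \emph{design} of a location consists of its size, its neighbour relation
and the values $(x_{ij},z_{ij},\tau_{ij})$ of its members. Its \emph{selection
record} $\xi_j$ is the design together with the indicators $s_{ij}$. Let
$\F=\sigma(\xi_1,\dots,\xi_J)$.

Let $\lambda=\phi/\Phi$ be the inverse Mills ratio, so that
$\lambda'(c)=-\lambda(c)[c+\lambda(c)]$. A $\mathcal N(c,1)$ variable
conditioned to be positive has mean $c+\lambda(c)$ and variance
$1+\lambda'(c)$. Both are positive, and therefore
\begin{equation}\label{lip}
-1<\lambda'<0 .
\end{equation}

\subsection{The Differenced Equation}

We keep KT's labels for the assumptions.

\head{Assumption I1:} If $i$ and $k$ are neighbours, then
$\gamma_{ij}=\gamma_{kj}$.

\head{Assumption I2:} The pairs $(\varepsilon_{1ij},\varepsilon_{2ij})$ are
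iid, centred, jointly normal and independent of the designs. They satisfy
$\varepsilon_{2ij}=\rho\varepsilon_{1ij}+v_{ij}$, where
$\varepsilon_{1ij}\sim\mathcal N(0,1)$ is independent of $v_{ij}$.

\head{Assumption I3:} If $i$ and $k$ are neighbours, then
$\tau_{ij}=\tau_{kj}$ and
\[
\lambda(z_{ij}'\beta+\tau_{ij})-\lambda(z_{ij}'\beta)
=\lambda(z_{kj}'\beta+\tau_{kj})-\lambda(z_{kj}'\beta).
\]

The difference operator of location $j$ is an $N_j\times n_j$ matrix
$\Delta_j$, obtained from $\xi_j$ by a fixed rule. Each row is a linear
combination of differences between selected neighbours. The entries and the
number of rows are bounded by a constant. This covers pairwise differences, for
which KT derive their theorem, as well as differences from a neighbourhood
average. Rows may overlap in any way. We write $L_j=\Delta_j'\Delta_j$.

Put $e_{ij}=\varepsilon_{2ij}-E(\varepsilon_{2ij}\mid\F)$. Given the designs,
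the error pairs are independent, and each $s_{ij}$ is a function of its own
pair. Conditioning on the indicators therefore preserves independence:
\begin{equation}\label{indep}
\text{given $\F$, the $e_{ij}$ are independent with mean zero.}
\end{equation}
The conditional law of each error pair depends only on
$z_{ij}'\beta+\tau_{ij}$ and $s_{ij}$. For a selected individual,
$E(\varepsilon_{2ij}\mid\F)=\rho\lambda(z_{ij}'\beta+\tau_{ij})$.

Let $\theta=(\delta',\rho)'$, let $W_j(b)$ be the matrix with rows
$(x_{ij}',\lambda(z_{ij}'b))$, and put $W_j=W_j(\beta)$. Differencing removes
$\gamma_{ij}$ by I1 and $\tau_{ij}$ by I3. Stacking the members of location
$j$, we obtain KT's differenced equation
\begin{equation}\label{diff}
\Delta_jy_j=\Delta_jW_j\theta+\Delta_je_j .
\end{equation}

\subsection{Estimation and Limit Distribution}

The estimator has two steps.

\begin{itemize}
\item[] \textbf{Step 1:} Compute an estimate $\hat\beta$ from the selection
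data. KT use a probit, but any $\F$-measurable $\hat\beta$ is allowed here.
\item[] \textbf{Step 2:} Obtain $\hat\theta$ by least squares of $\Delta_jy_j$
on $\Delta_jW_j(\hat\beta)$, pooled over $j$.
\end{itemize}

Let $N=\sum_jN_j$ be the number of observations in Step 2, and let
$\nu=E(N_1)$.

\head{Assumption E1:} The designs are iid across locations, and $n_j<n_0$ for a
constant $n_0$. The vectors $(x_{ij},z_{ij})$ are iid and independent of the
location sizes.

\head{Assumption E2:} The vectors $x_{ij}$ and $z_{ij}$ have finite fourth
moments. The matrices $E(z_{ij}z_{ij}')$ and $E(W_1'L_1W_1)$ are
nonsingular.\footnote{We have spelled out three things that KT use. Their
conditional means require the errors to be independent of the designs, their
proof treats locations as iid, and their statement inverts $E(W_1'L_1W_1)$. We
do not use their footnoted assumption that the selected share of the sample
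tends to one.}

\head{Assumption E3:} $\sqrt N(\hat\beta-\beta)\dto\mathcal N(0,V_\beta)$.

\medskip
Assumption E3 is the premise of KT's proof mentioned in the introduction. By E2
we have $\nu>0$, and $N/J\to\nu$ almost surely, so $N\to\infty$ is the same as
$J\to\infty$. Let $D_j$ be the matrix with rows
$\lambda'(z_{ij}'\beta)z_{ij}'$, and define
\[
C^{-1}=\frac{E(W_1'L_1W_1)}{\nu},\qquad
G=\frac{E(W_1'L_1D_1)}{\nu},\qquad
S=\frac{E(W_1'L_1e_1e_1'L_1W_1)}{\nu}.
\]

\begin{thm}\label{main}
In model \eqref{model}, let Assumptions I1 to I3, E1 and E2 hold, and let
$J\to\infty$.
\begin{itemize}
\item[(i)] If $\hat\beta\pto\beta$, then $\hat\theta\pto\theta$.
\item[(ii)] If E3 holds, then
$\sqrt N(\hat\theta-\theta)\dto\mathcal N(0,\Theta)$, where
\[
\Theta=C\Gamma C',\qquad \Gamma=\rho^2GV_\beta G'+S .
\]
\end{itemize}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{main}:} See the appendix.

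\medskip
KT state the same conclusions with the same $C$, but with $\Gamma$ replaced by
\begin{equation}\label{KTvar}
\Gamma_{KT}
=\rho^2\,\bar E\big[\Omega_{ij}(\Delta W_{ij})'\Delta W_{ij}\big]
+\bar E\big[(\Delta e_{ij})^2(\Delta W_{ij})'\Delta W_{ij}\big].
\end{equation}
Here $\Omega_{ij}=\lambda'(z_{ij}'\beta)^2z_{ij}'V_\beta z_{ij}$, and
$\Delta W_{ij}$ and $\Delta e_{ij}$ refer to a single difference taken from
individual $i$. The symbol $\bar E$ is the mean per difference, that is,
$\nu^{-1}$ times the expected sum over the rows of $\Delta_1$. If no individual
enters two differences, the second term of \eqref{KTvar} equals $S$ by
\eqref{indep}. If also $\rho=0$, Theorem \ref{main} returns exactly the printed
formula. In general both terms of \eqref{KTvar} are wrong.

\head{Remark 1 (the content of I3).} KT divide the equality in I3 by the common
effect $\tau$ and state it for $\tau\neq0$. Zero effects must nevertheless be
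admitted. Indeed, $\lambda$ is strictly convex on the real line
\citep{Sampford}, so $c\mapsto\lambda(c+\tau)-\lambda(c)$ is strictly monotone
for $\tau\ne0$. Thus I3 says that two neighbours have either a zero selection
effect or the same index $z'\beta$. If zero effects were excluded, the last
column of $\Delta_jW_j$ would vanish and the matrix $C$ in KT's theorem would
not exist.

\head{Remark 2 (when E3 is automatic).} Suppose that $z_{ij}'\beta$ has no
atoms and that every individual has a neighbour. By E1, tied indices have
probability zero, so Remark 1 gives $\tau_{ij}=0$ almost surely. The pairs
$(z_{ij},s_{ij})$ are then iid with $P(s=1\mid z)=\Phi(z'\beta)$. For such
data, with $E|z|^4<\infty$ and $E(zz')$ nonsingular, the probit maximum
likelihood estimator is root-$n$ asymptotically normal around $\beta$
\citep[Example 1.2 and Section 3.2]{NM}. The sample size $n=\sum_jn_j$ is
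independent of these pairs, and $N/n\to\nu/E(n_1)$. Hence the ordinary probit
satisfies E3, and both conclusions of Theorem \ref{main} follow from I1 to I3,
E1 and E2.

\subsection{Estimating the Variance}

Let $\hat W_j$ and $\hat D_j$ be $W_j$ and $D_j$ with $\hat\beta$ in place of
$\beta$, and put $\hat q_j=\hat W_j'L_j(y_j-\hat W_j\hat\theta)$. Define
\[
\hat C^{-1}=\frac1N\sum_j\hat W_j'L_j\hat W_j,\qquad
\hat G=\frac1N\sum_j\hat W_j'L_j\hat D_j,\qquad
\hat S=\frac1N\sum_j\hat q_j\hat q_j' .
\]

\begin{cor}\label{var}
Under the conditions of Theorem \ref{main}(ii), if $\hat V_\beta\pto V_\beta$,
then
\[
\hat C(\hat\rho^2\hat G\hat V_\beta\hat G'+\hat S)\hat C'\pto\Theta .
\]
\end{cor}

\noindent\textbf{Proof of Corollary \ref{var}:} See the appendix.

\medskip
The standard errors in Section 2.3 of KT already have the structure of $\Gamma$
rather than that of $\Gamma_{KT}$. This suggests that Theorem \ref{main} is the
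intended result. Their expression for $Var(e)$, however, leaves out
$Var(v_{ij})$.

\section{Counterexamples to the Printed Statement}

In all the examples, $x_{ij}\sim\mathcal N(0,1)$ and
$z_{ij}\sim\text{Bernoulli}(1/2)$ are independent scalars, $\beta=1$ and
$Var(v_{ij})=1$. All members of a location are neighbours, and $\Delta_j$ has
one row for each unordered pair of selected individuals. The unobserved effects
are zero, except in Example 4. Assumptions I1 to I3, E1 and E2 hold in every
case. In particular, $C^{-1}$ is diagonal with positive diagonal entries,
because $x$ is centred and independent of $(z,s)$ and $\lambda(1)\ne\lambda(0)$.

The ordinary probit estimate is $\Phi^{-1}$ of the selected share among the
individuals with $z=1$. When the effects are zero, it satisfies E3 with
$V_\beta>0$ by the delta method. Examples 1 and 2 use this first step.

\head{Example 1 (the first term of $\Gamma_{KT}$).} Let $n_j=2$ and
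$\rho\neq0$. Differences do not overlap, so the second term of \eqref{KTvar} is
$S$. The first entry of $G$ is zero, again because $x$ is centred and
independent of $(z,s)$. By Theorem \ref{main}, the asymptotic variance of
$\hat\delta$ is $C_{11}^2S_{11}$. The printed formula adds
\[
C_{11}^2\,\rho^2\,\bar E\big[\Omega_{ij}(\Delta x_{ij})^2\big]>0 .
\]
The error can also be seen directly. Since $z$ is binary,
\begin{equation}\label{binary}
\Delta\lambda(zb)=[\lambda(b)-\lambda(0)]\,\Delta z .
\end{equation}
Thus $\hat\delta$ is the same for every $\hat\beta\neq0$, and its variance
cannot depend on $V_\beta$.

\head{Example 2 (the second term of $\Gamma_{KT}$).} Let $n_j=3$ and $\rho=0$,
so that the $e_{ij}$ are standard normal and independent of $\F$. If $m$
members of location 1 are selected, then $L_1=mI-\mathbf 1\mathbf 1'$ on those
members, and hence $L_1^2=mL_1$. It follows that
\[
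\nu\Gamma=E(m\,W_1'L_1W_1),\qquad \nu\Gamma_{KT}=2E(W_1'L_1W_1).
\]
As $L_1=0$ for $m\le1$, the difference is $E(\mathbf 1\{m=3\}W_1'L_1W_1)$,
which is positive definite. Here the printed variance is too small.

\medskip
For the last two examples let $n_j=2$ and $\rho\ne0$, and suppose that
$\hat\beta\pto b^*>1$. Theorem \ref{main}(i), applied with the constant first
step $\beta$, shows that the coefficient of $\Delta z$ in the regression of
$\Delta y$ on $(\Delta x,\Delta z)$ tends to $\rho[\lambda(1)-\lambda(0)]$. By
\eqref{binary} and \eqref{lip},
\begin{equation}\label{incons}
\hat\rho\pto\rho\,\frac{\lambda(1)-\lambda(0)}{\lambda(b^*)-\lambda(0)}
\neq\rho .
\end{equation}

\head{Example 3 (probit with location effects).} KT's Step 1 fits a separate
intercept $a$ for each location. We profile these out. A location with
$s_{1j}=s_{2j}$ has likelihood supremum one for every slope $b$. In any other
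location, let $z_+$ and $z_-$ belong to the selected and the unselected member.
Since $\log\Phi$ is concave by \eqref{lip},
\[
\sup_a\,\Phi(z_+b+a)\,\Phi(-z_-b-a)=\Phi\big((z_+-z_-)b/2\big)^2 .
\]
Let $J_\pm$ count the locations with $z_+-z_-=\pm1$. The profile likelihood is
proportional to $\Phi(b/2)^{2J_+}[1-\Phi(b/2)]^{2J_-}$, so
$\Phi(\hat\beta/2)=J_+/(J_++J_-)$. An individual is selected with probability
$\Phi(1)$ if $z=1$ and $1/2$ if $z=0$, so this ratio tends to $\Phi(1)$. Hence
$b^*=2$, and \eqref{incons} contradicts part (i) of the printed
theorem.\footnote{This is the incidental parameter problem of \citet{NS}. The
same factor of two is well known for the logit model; see \citet{Abrevaya}.}

\head{Example 4 (ordinary probit).} Dropping the intercepts does not remove the
need for a hypothesis on the first step. Let
$\tau_{1j}=\tau_{2j}=\mathbf 1\{z_{1j}=z_{2j}\}$, which satisfies I3. Then
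$P(s=1\mid z=1)=[\Phi(1)+\Phi(2)]/2>\Phi(1)$. The ordinary probit therefore has
$b^*>1$, and \eqref{incons} applies again.

\section{Conclusion}

This paper has derived the limit distribution of the spatially differenced
two-step estimator by conditioning on the selection data. The estimator is
consistent and asymptotically normal, as KT claim, whenever the first step is.
Its asymptotic variance is $C(\rho^2GV_\beta G'+S)C'$. With locations of
bounded size, a probit with location effects need not provide such a first
step.

\section*{Appendix}

We use one standard fact \citep[cf.][Lemma 4.3]{NM}, which we prove for
completeness.

\begin{lem}\label{lln}
Let $f_1,f_2,\dots$ be iid random continuous matrix-valued functions on a
Euclidean space, with $E\sup_{|b-b_0|\le1}|f_1(b)|<\infty$. If
$\hat b\pto b_0$, then $N^{-1}\sum_{j\le J}f_j(\hat b)\pto Ef_1(b_0)/\nu$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lln}:} For $\epsilon>0$ and $0<r\le1$,
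Markov's inequality gives
\[
P\Big(\frac1J\sum_j|f_j(\hat b)-f_j(b_0)|>\epsilon\Big)
\le P(|\hat b-b_0|>r)+\frac1\epsilon E\sup_{|b-b_0|\le r}|f_1(b)-f_1(b_0)| .
\]
Let $J\to\infty$ and then $r\to0$, using dominated convergence. It remains to
apply the law of large numbers to $f_j(b_0)$ and to $N_j$. \qed

\head{Proof of Theorem \ref{main}:}

\medskip\noindent\emph{An exact identity.} Let $w_{ij}(b)'$ be row $i$ of
$L_jW_j(b)$. Let $H_j(b)$ be the matrix with rows
$z_{ij}'\int_0^1\lambda'\big(z_{ij}'\beta+uz_{ij}'(b-\beta)\big)\,du$. Then
$H_j(\beta)=D_j$ and $W_j\theta=W_j(b)\theta-\rho H_j(b)(b-\beta)$.
Substituting this and \eqref{diff} into the normal equations gives
\begin{equation}\label{id}
A_N\sqrt N(\hat\theta-\theta)=T+R,\qquad
T=\frac1{\sqrt N}\sum_{i,j}w_{ij}(\hat\beta)e_{ij},\qquad
R=-\rho\,G_N\sqrt N(\hat\beta-\beta).
\end{equation}
Here $A_N$ and $G_N$ are the first two of the $\F$-measurable averages
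\begin{align*}
A_N&=\frac1N\sum_jW_j(\hat\beta)'L_jW_j(\hat\beta),&
G_N&=\frac1N\sum_jW_j(\hat\beta)'L_jH_j(\hat\beta),\\
S_N&=\frac1N\sum_{i,j}w_{ij}(\hat\beta)w_{ij}(\hat\beta)'E(e_{ij}^2\mid\F),&
K_N&=\frac1N\sum_{i,j}|w_{ij}(\hat\beta)|^3E(|e_{ij}|^3\mid\F).
\end{align*}

\noindent\emph{The averages.} In each average, location $j$ contributes
$f_j(\hat\beta)$ for a continuous function $f_j$ determined by $\xi_j$. Put
$M_j=1+\sum_i(|x_{ij}|+|z_{ij}|)$. By \eqref{lip} and the boundedness of $L_j$
and $n_j$, all four functions are bounded on $|b-\beta|\le1$ by a constant
times
\[
M_j^3\Big(1+\sum_iE(|e_{ij}|^3\mid\F)\Big).
\]
Jensen's inequality gives
$E(|e_{ij}|^3\mid\F)\le8E(|\varepsilon_{2ij}|^3\mid\F)$, and the errors are
independent of the design. The bound therefore has mean at most
$E(M_1^3)(1+8n_0E|\varepsilon_2|^3)<\infty$. In both parts of the theorem
$\hat\beta\pto\beta$, so Lemma \ref{lln} yields
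\[
A_N\pto C^{-1},\qquad G_N\pto G,\qquad S_N\pto S,\qquad K_N=O_p(1).
\]
The third limit is $S$ because $E(e_1e_1'\mid\F)$ is diagonal by \eqref{indep}.

\medskip\noindent\emph{The normal limit.} Independent centred variables $U_k$
satisfy the classical Lindeberg--Lyapunov bound
\begin{equation}\label{cf}
\Big|E\exp\Big(\ii\sum_kU_k\Big)-\exp\Big(-\frac12\sum_kEU_k^2\Big)\Big|
\le\sum_kE|U_k|^3 .
\end{equation}
To see this, let $Z_k$ be centred normal with the variance of $U_k$, so that
$E|Z_k|^3\le2E|U_k|^3$. By Taylor's formula, $E\exp(\ii U_k)$ and
$E\exp(\ii Z_k)$ differ by at most $(E|U_k|^3+E|Z_k|^3)/6$. Now use
$|\prod a_k-\prod b_k|\le\sum|a_k-b_k|$ for numbers in the unit disc.

Given $\F$, the weights in $T$ are constants. By \eqref{indep} and \eqref{cf},
for every vector $t$,
\[
\big|E[\exp(\ii t'T)\mid\F]-\exp(-t'S_Nt/2)\big|\le|t|^3K_N/\sqrt N\pto0 .
\]
So $E[\exp(\ii t'T)\mid\F]$ tends to $\exp(-t'St/2)$ in probability and, being
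bounded, in $L^1$. In particular $T\dto\mathcal N(0,S)$, and dividing
\eqref{id} by $\sqrt N$ proves (i).

Under E3 we have $R\dto\mathcal N(0,\rho^2GV_\beta G')$. Since $R$ is
$\F$-measurable,
\[
E\exp\big(\ii t'(T+R)\big)=\exp(-t'St/2)\,E\exp(\ii t'R)+o(1)
\longrightarrow\exp(-t'\Gamma t/2).
\]
Thus $T+R\dto\mathcal N(0,\Gamma)$, and (ii) follows from \eqref{id} by
Slutsky's lemma. \qed

\head{Proof of Corollary \ref{var}:} Apply Lemma \ref{lln} to the parameter
$(b,h)$, estimated by $(\hat\beta,\hat\theta)\pto(\beta,\theta)$. By
\eqref{diff}, $\hat q_j$ is the value at $(\hat\beta,\hat\theta)$ of
$W_j(b)'L_j(W_j\theta+e_j-W_j(b)h)$, which equals $W_j'L_je_j$ at
$(\beta,\theta)$. Within distance one of $(\beta,\theta)$, the summands of
$\hat C^{-1}$, $\hat G$ and $\hat S$ are bounded by a constant times
$M_j^4(1+|e_j|^2)$. This has finite mean by E2 and the same use of Jensen's
inequality. The three averages therefore tend to $C^{-1}$, $G$ and $S$. \qed

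\end{document}
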